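\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of the Exact Energy Expansion of the two-dimensional Dyson Gas for Integer Values of $\Gamma/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Salazar and T\'ellez expressed the excess energy of the two-dimensional Dyson gas, for odd values of $\Gamma/2$, as a finite average over partitions. A short proof of their formula, with one misprint corrected, is given here. Once two radii are ordered, the pair potential is the real part of a power series which only shifts the coefficients of the Vandermonde power, and Parseval's identity gives the energy. No matrix elements between different partitions have to be evaluated. The argument applies to any number $N\geq2$ of particles, to every positive integer $\Gamma/2$, odd or even, and to both the soft and the hard disk. The same identity yields the 2-body density function.
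\\\\Key words: Coulomb gas, one-component plasma, Vandermonde determinant, Parseval's identity
\end{abstract}

\section{Introduction}
The two-dimensional one-component plasma consists of $N$ equal charges $Q$ which repel logarithmically in a neutralizing background of density $\rho_b$. If the charges have polar coordinates $(r_p,\phi_p)$ and mutual distances $r_{pq}$, the potential energy is
\begin{equation}
U_{inter}=Q^2\Big[f_N+\frac{\pi\rho_b}{2}\sum_{p=1}^N r_p^2-\sum_{p<q}\log r_{pq}\Big],
\label{model}
\end{equation}
where $f_N$ is a constant whose value plays no role below. On the \textit{hard disk} the charges are confined to $r_p\leq R$, with $\rho_b=N/(\pi R^2)$. On the \textit{soft disk}, or \textit{Dyson gas}, they range over the plane. The coupling parameter is $\Gamma=Q^2/(k_BT)$, and the \textit{excess energy} is the canonical average $U_{exc}=\langle U_{inter}\rangle$.

At $\Gamma=2$, Jancovici \cite{Jancovici} found the energy in the thermodynamic limit, and Shakirov \cite{Shakirov} found that of the finite Dyson gas (see \cite{BF} for a review). Other even couplings can be studied by expanding a power of the Vandermonde determinant \cite{DGIL,TF1,TF2}. With this expansion Salazar and T\'ellez obtained the energy on the sphere \cite{STsphere}, and then the energy of the Dyson gas for odd $\Gamma/2$, which is the main result of \cite{ST}. That paper also gives the energy of the hard disk at $\Gamma=2$ and the 2-body densities for odd $\Gamma/2$.

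The derivation in \cite{ST} expands both the Vandermonde power and its conjugate in monomial functions. This produces a sum over two partitions and two permutations of integrals with four indices. The nonzero terms are classified, and the diagonal and off-diagonal ones are evaluated separately. Even values of $\Gamma/2$ are left aside there because partitions may then have repeated entries. The Slater--Condon rules \cite{SC}, or the anticommuting variables used by \v{S}amaj \cite{Samaj}, can organize the permutations, but the integrals with four indices still have to be computed.

The purpose of this article is to avoid that computation. For $|z_1|<|z_2|$ the potential is, up to a radial term, the real part of a power series in $z_1/z_2$. We attach this whole series to the holomorphic factor of the Boltzmann weight. Parseval's identity then leaves a radial weight which depends on a single exponent vector, so the only integrals needed are those of the kind already met at $\Gamma=2$. The parity of $\Gamma/2$ enters only when the answer is rewritten in the notation of \cite{ST}.

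The ingredients are classical. The series of the logarithm is used in real form in \cite{ST}, its constant term is used for the Ginibre ensemble in \cite{CDY}, and ordering the radii before expanding is standard in conformal field theory. For radial observables the angular average below is the one of Kostlan \cite{Kostlan}, T\'ellez and Forrester \cite{TF1}, and Dubach \cite[Sec.~3.4]{Dubach}. What is added here is its shifted form, Eq.~(\ref{parseval}), as a direct route to the energy.

The results are stated in the next section. Sections \ref{secZ} to \ref{secUpp} prove the general energy formula, and section \ref{secRadial} evaluates its radial integrals. The energy formulas of \cite{ST} are recovered in sections \ref{secTwo} and \ref{secOdd}, and section \ref{secPair} treats the 2-body density. None of the proofs relies on a result of the works cited above.

\section{Summary of Results}
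Throughout, $N\geq2$ and $\Gamma/2$ is a positive integer. Put
\[
s=\frac{\pi\rho_b\Gamma}{2},\qquad z_p=\sqrt{s}\,r_pe^{\mathbf{i}\phi_p},\qquad x_p=|z_p|^2,\qquad E_0=f_N+\frac{N(N-1)}{4}\log s .
\]
Each $x_p$ ranges over $(0,\Lambda)$, where $\Lambda=\infty$ on the soft disk and $\Lambda=N\Gamma/2$ on the hard disk. Integers $C_\alpha$ are defined for $\alpha\in\mathbb{Z}^N$ by
\[
P(z)=\prod_{p<q}(z_q-z_p)^{\Gamma/2}=\sum_\alpha C_\alpha z^\alpha,\qquad z^\alpha=z_1^{\alpha_1}\cdots z_N^{\alpha_N},
\]
with $C_\alpha=0$ when $z^\alpha$ does not occur. A \textit{partition} is an integer vector $\mu_1\geq\dots\geq\mu_N\geq0$ whose entries add up to $N(N-1)\Gamma/4$, the degree of $P$. Let $M_\mu$ be the product of the factorials of the multiplicities of its entries, zero included. The average over partitions is
\begin{equation}
\langle G\rangle_N=\frac{\sum_\mu C_\mu^2\Phi_\mu G(\mu)/M_\mu}{\sum_\mu C_\mu^2\Phi_\mu/M_\mu},
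\qquad \Phi_a=\int_0^\Lambda x^ae^{-x}dx,\qquad \Phi_\alpha=\prod_{p=1}^N\Phi_{\alpha_p},
\label{average}
\end{equation}
where only partitions with $C_\mu\neq0$ are kept. Two radial integrals will appear:
\begin{equation}
i(a,b)=\iint_{0<x<y<\Lambda}\frac{x^ay^be^{-x-y}}{\Phi_a\Phi_b}\,dx\,dy,\qquad
j(a,b)=\int_0^\Lambda\!\!\int_0^\Lambda\frac{x^ay^be^{-x-y}}{\Phi_a\Phi_b}\log\max(x,y)\,dx\,dy .
\label{ij}
\end{equation}
Finally, let $e_p$ be the unit vectors of $\mathbb{Z}^N$. A \textit{transfer} of $k$ units from entry $p$ to entry $q$ multiplies the coefficient of $\mu$ by
\[
\R^k_{pq}(\mu)=C_{\mu-ke_p+ke_q}/C_\mu ,
\]
which vanishes for all but finitely many $k$.

\paragraph{Energy for integer $\Gamma/2$.} On both disks,
\begin{equation}
\boxed{\frac{U_{exc}}{Q^2}=E_0+\Big\langle\frac1\Gamma\sum_p\frac{\Phi_{\mu_p+1}}{\Phi_{\mu_p}}-\frac12\sum_{p<q}j(\mu_p,\mu_q)+\sum_{p\neq q}i(\mu_p,\mu_q)\sum_{k\geq1}\frac{\R^k_{pq}(\mu)}{k}\Big\rangle_N}
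\label{general}
\end{equation}
On the soft disk $\Phi_a=a!$, the first term in the average equals $[N+N(N-1)\Gamma/4]/\Gamma$, and
\begin{equation}
i(a,b)=\sum_{l=0}^bw_{a,l},\qquad
j(a,b)=\log2-\gamma+H_a+H_b-\sum_{l=0}^bw_{a,l}H_{a+l}-\sum_{l=0}^aw_{b,l}H_{b+l}.
\label{ijsoft}
\end{equation}
Here $w_{a,l}=\binom{a+l}{l}2^{-a-l-1}$, $H_n$ is the $n$th harmonic number and $\gamma$ is Euler's constant.

\paragraph{Energy for odd $\Gamma/2$.} In this case $P$ is antisymmetric, so only partitions with distinct entries occur. Let $\D_\mu$ be the set of such partitions $\nu$ having exactly $N-2$ entries in common with $\mu$. For $\nu\in\D_\mu$ write the unshared entries as
\begin{equation}
(a,b)=(\mu_p,\mu_q),\quad (c,d)=(\nu_m,\nu_n),\quad\text{with } p<q,\ m<n,
\label{unshared}
\end{equation}
so that $a+b=c+d$. Put $\varepsilon_{\mu\nu}=(-1)^{p+q+m+n}$, $\theta=\Phi_c\Phi_d/(\Phi_a\Phi_b)$ and
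\begin{equation}
f_{\mu\nu}=F(a,b;c,d)-F(a,b;d,c),\qquad
F(a,b;c,d)=\begin{cases}\dfrac{i(a,b)+\theta\,i(d,c)}{a-c}&\text{if }a>c,\\[2ex]
\dfrac{i(b,a)+\theta\,i(c,d)}{c-a}&\text{if }a<c.\end{cases}
\label{fdef}
\end{equation}
Then, on both disks,
\begin{equation}
\boxed{\frac{U_{exc}}{Q^2}=E_0+\Big\langle\frac1\Gamma\sum_p\frac{\Phi_{\mu_p+1}}{\Phi_{\mu_p}}-\sum_{p<q}\Big[\frac{i(\mu_p,\mu_q)}{\mu_p-\mu_q}+\frac{j(\mu_p,\mu_q)}{2}\Big]+\frac12\sum_{\nu\in\D_\mu}\varepsilon_{\mu\nu}\frac{C_\nu}{C_\mu}f_{\mu\nu}\Big\rangle_N}
\label{odd}
\end{equation}
With the soft disk values above, this is the main formula of Salazar and T\'ellez \cite[Eq.~(8)]{ST}.\footnote{Equation numbers and remarks on misprints refer to the arXiv version of \cite{ST}. In its Eq.~(42), the branch $a>d$ of $F(a,b;d,c)$ is printed with $i(d,c)$ in place of $i(c,d)$. The example in section \ref{secOdd} shows that the correction is needed.}

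\paragraph{The 2-body density.} Let $\psi_a(z)=z^ae^{-|z|^2/2}/\sqrt{\pi\Phi_a}$. For every positive integer $\Gamma/2$ and two points of either disk,
\begin{equation}
\boxed{\rho^{(2)}=s^2\Big\langle\sum_{p\neq q}\big|\psi_{\mu_p}(z_1)\psi_{\mu_q}(z_2)\big|^2\sum_{k\in\mathbb{Z}}\R^k_{pq}(\mu)\Big(\frac{z_2}{z_1}\Big)^k\Big\rangle_N}
\label{pairgeneral}
\end{equation}
where the value at $z_1z_2=0$ is taken by continuity. For odd $\Gamma/2$ this becomes the formula of \cite{ST},
\begin{equation}
\rho^{(2)}=s^2\big\langle\det[K_\mu(z_u,z_v)]_{u,v=1,2}+\mathbb{S}_\mu\big\rangle_N,\qquad K_\mu(z,z')=\sum_p\psi_{\mu_p}(z)\psi_{\mu_p}(z')^*.
\label{pairodd}
\end{equation}
With $\phi_{12}=\phi_1-\phi_2$ and $h_{u,v}=|z_1|^u|z_2|^v+|z_1|^v|z_2|^u$, the second term is
\[
\mathbb{S}_\mu=\frac{e^{-x_1-x_2}}{\pi^2}\sum_{\nu\in\D_\mu}\frac{\varepsilon_{\mu\nu}C_\nu}{C_\mu\Phi_a\Phi_b}\Big(h_{a+c,b+d}\cos[(c-a)\phi_{12}]-h_{a+d,b+c}\cos[(c-b)\phi_{12}]\Big).
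\]

\section{Partition function and angular averages}\label{secZ}
In the rescaled variables Eq.~(\ref{model}) reads
\begin{equation}
\frac{U_{inter}}{Q^2}=E_0+\frac1\Gamma\sum_px_p-\sum_{p<q}\log|z_p-z_q|,
\label{scaled}
\end{equation}
so the Gibbs measure is $Z^{-1}|P|^2\prod_pe^{-x_p}dx_p\,d\phi_p/2\pi$ for a constant $Z$. Let $\langle\cdot\rangle_\phi$ be the uniform average over all the angles at fixed positive radii. The monomials $z^\alpha$, $\alpha\in\mathbb{Z}^N$, are orthogonal for this average, with squared norms $x^\alpha$. The coefficient of $z^\alpha$ in $(z_1/z_2)^kP$ is $C_{\alpha-ke_1+ke_2}$. Parseval's identity therefore gives, for every $k\in\mathbb{Z}$,
\begin{equation}
\boxed{\big\langle|P|^2(z_1/z_2)^k\big\rangle_\phi=\sum_\alpha C_\alpha\,C_{\alpha-ke_1+ke_2}\,x^\alpha}
\label{parseval}
\end{equation}
Here and below, $\alpha$ runs over the vectors with $C_\alpha\neq0$. Note that the shift does not affect the radial factor $x^\alpha$. Taking $k=0$ and integrating over the radii, we find $Z=\sum_\alpha C_\alpha^2\Phi_\alpha$.

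Sums over $\alpha$ are turned into averages over partitions by the rule
\begin{equation}
\frac{N(N-1)}{Z}\sum_\alpha C_\alpha\,C_{\alpha-ke_1+ke_2}\,\Phi_\alpha\,g(\alpha_1,\alpha_2)=\Big\langle\sum_{p\neq q}g(\mu_p,\mu_q)\,\R^k_{pq}(\mu)\Big\rangle_N ,
\label{rule}
\end{equation}
valid for any function $g$. Indeed, a permutation of the variables multiplies $P$ by $\pm1$, so a product $C_\alpha C_\beta$ is unchanged when $\alpha$ and $\beta$ are permuted together. The factor $N(N-1)$ can thus be replaced by a sum over all ordered pairs $(p,q)$ in place of $(1,2)$. The summand is then symmetric in $\alpha$, as is that of $Z$, and each partition has $N!/M_\mu$ rearrangements.

\section{The quadratic contribution}
Multiply Eq.~(\ref{parseval}) with $k=0$ by $x_1$ and integrate over the radii. The rule (\ref{rule}) with $g(a,b)=\Phi_{a+1}/\Phi_a$ gives, after division by $N-1$,
\begin{equation}
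\Big\langle\sum_px_p\Big\rangle=\Big\langle\sum_p\frac{\Phi_{\mu_p+1}}{\Phi_{\mu_p}}\Big\rangle_N .
\label{quad}
\end{equation}
On the soft disk the sum on the right is $\sum_p(\mu_p+1)=N+N(N-1)\Gamma/4$ for every $\mu$.

\section{The particle-particle contribution}\label{secUpp}
The function $\log|z_1-z_2|$ is integrable for the Gibbs measure, which is symmetric in the particles. Hence
\[
\mathcal{U}_{pp}:=-\Big\langle\sum_{p<q}\log|z_p-z_q|\Big\rangle=-N(N-1)\big\langle\mathbf{1}_{x_1<x_2}\log|z_1-z_2|\big\rangle ,
\]
and the angles may be integrated first. For fixed radii with $x_1<x_2$,
\[
-\log|z_1-z_2|=-\frac12\log x_2+\operatorname{Re}\sum_{k\geq1}\frac1k\Big(\frac{z_1}{z_2}\Big)^k ,
\]
uniformly in the angles. The right side of Eq.~(\ref{parseval}) is real, so
\[
-\big\langle|P|^2\log|z_1-z_2|\big\rangle_\phi=\sum_\alpha C_\alpha x^\alpha\Big[-\frac{C_\alpha}{2}\log x_2+\sum_{k\geq1}\frac{C_{\alpha-ke_1+ke_2}}{k}\Big].
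\]
Both sums are finite. Integrate against $\prod_pe^{-x_p}dx_p$ over $x_1<x_2$. By Eq.~(\ref{ij}), $x^\alpha$ gives $\Phi_\alpha\,i(\alpha_1,\alpha_2)$. Likewise $x^\alpha\log x_2$ gives $\Phi_\alpha\,j_<(\alpha_1,\alpha_2)$, where $j_<$ is the part of the integral $j$ over $x<y$. Since $j_<(a,b)+j_<(b,a)=j(a,b)$, the rule (\ref{rule}) yields
\begin{equation}
\boxed{\mathcal{U}_{pp}=\Big\langle-\frac12\sum_{p<q}j(\mu_p,\mu_q)+\sum_{p\neq q}i(\mu_p,\mu_q)\sum_{k\geq1}\frac{\R^k_{pq}(\mu)}{k}\Big\rangle_N}
\label{upp}
\end{equation}
Eqs.~(\ref{scaled}), (\ref{quad}) and (\ref{upp}) prove Eq.~(\ref{general}).

\section{The radial integrals}\label{secRadial}
Both geometries rest on the elementary formula
\begin{equation}
\int_x^\infty y^be^{-y}dy=b!\,e^{-x}\sum_{l=0}^b\frac{x^l}{l!}.
\label{tail}
\end{equation}

\subsection{The soft disk}
Integrating first over $y$, we have for $g=1$ or $g=\log$
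\[
\iint_{0<x<y}\frac{x^ay^be^{-x-y}}{a!\,b!}\,g(x)\,dx\,dy=\sum_{l=0}^b\frac1{a!\,l!}\int_0^\infty x^{a+l}e^{-2x}g(x)\,dx .
\]
For $g=1$ the $l$th term is $w_{a,l}$, which gives $i(a,b)$. For $g=\log$ it is $w_{a,l}(H_{a+l}-\gamma-\log2)$, because
\[
\int_0^\infty x^ne^{-tx}\log x\,dx=\frac{n!}{t^{n+1}}(H_n-\gamma-\log t).
\]
Adding the same sum with $a$ and $b$ exchanged gives the mean of $\log\min(x,y)$. The mean of $\log x+\log y$ is $H_a+H_b-2\gamma$, and $j(a,b)$ is the latter minus the former. As $i(a,b)+i(b,a)=1$, Eq.~(\ref{ijsoft}) follows.

\subsection{The hard disk}
Put $L_g(n,t)=\int_0^\Lambda y^ne^{-ty}g(y)\,dy$. Integrating first over $x$ with Eq.~(\ref{tail}), we obtain
\begin{equation}
W_g(a,b):=\iint_{0<x<y<\Lambda}x^ay^be^{-x-y}g(y)\,dx\,dy=a!\Big[L_g(b,1)-\sum_{l=0}^a\frac{L_g(b+l,2)}{l!}\Big].
\label{hardW}
\end{equation}
Then $\Phi_a\Phi_b\,i(a,b)=W_1(a,b)$ and $\Phi_a\Phi_b\,j(a,b)=W_{\log}(a,b)+W_{\log}(b,a)$. The remaining integrals are
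\begin{align*}
L_1(n,t)&=\frac{n!}{t^{n+1}}\Big[1-e^{-t\Lambda}\sum_{l=0}^n\frac{(t\Lambda)^l}{l!}\Big],\\
L_{\log}(n,t)&=L_1(n,t)\log\Lambda-\frac{\Lambda^{n+1}}{(n+1)^2}\,{}_2F_2(n+1,n+1;n+2,n+2;-t\Lambda).
\end{align*}
The first is Eq.~(\ref{tail}) again. For the second, expand $e^{-ty}$ and use $\int_0^\Lambda y^u\log(y/\Lambda)\,dy=-\Lambda^{u+1}/(u+1)^2$.

\section{Excess energy at $\Gamma=2$}\label{secTwo}
Here $P$ is the Vandermonde determinant, whose exponent vectors are the rearrangements of $\lambda=(N-1,\dots,1,0)$. A transfer with $k\geq1$ produces a rearrangement only if it swaps the two entries. In that case $k=\lambda_p-\lambda_q$ and $\R^k_{pq}=-1$. On both disks Eq.~(\ref{general}) therefore becomes
\begin{equation}
\boxed{\frac{U_{exc}}{Q^2}\underset{\Gamma=2}{=}E_0+\frac12\sum_{a=0}^{N-1}\frac{\Phi_{a+1}}{\Phi_a}-\sum_{0\leq b<a<N}\Big[\frac{i(a,b)}{a-b}+\frac{j(a,b)}{2}\Big]}
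\label{two}
\end{equation}
This contains both formulas of \cite{ST} for $\Gamma=2$. On the hard disk their notation is $f^{\mathcal H}=E_0$, $I^{a,b}_{\mathcal H}=W_1(a,b)/4$ and $J^{a,b}_{\mathcal H}=-W_{\log}(a,b)/8$.\footnote{The larger exponent must be the first index of $I_{\mathcal H}$ in the energy. The arguments printed in Eq.~(33) of \cite{ST} should be read as in Eq.~(\ref{hardW}) above.}

\section{Excess energy for odd values of $\Gamma/2$}\label{secOdd}
Passing from Eq.~(\ref{general}) to Eq.~(\ref{odd}) is only a regrouping of the last sum. In that sum, the transfer which turns two entries $(a,b)$ into $(c,d)$ carries the weight
\[
t(a,b;c,d)=\frac{i(a,b)}{a-c}\quad\text{if }a>c,\qquad t(a,b;c,d)=\frac{i(b,a)}{c-a}\quad\text{if }a<c .
\]
By antisymmetry, a transfer contributes only if the new vector has distinct nonnegative entries. Since it preserves $a+b$, it then either swaps $a$ and $b$ or replaces both by numbers absent from $\mu$. The swaps have $\R^k_{pq}=-1$ and give $-\sum_{p<q}i(\mu_p,\mu_q)/(\mu_p-\mu_q)$.

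Every other contributing transfer gives a rearrangement of some $\nu\in\D_\mu$. In the notation (\ref{unshared}), each $\nu$ is reached twice, by putting $(c,d)$ or $(d,c)$ in the places $p,q$. The coefficients of these two vectors are $\varepsilon_{\mu\nu}C_\nu$ and $-\varepsilon_{\mu\nu}C_\nu$. Indeed, bringing $(c,d)$ to the front takes $p+q-3$ adjacent transpositions in the first vector and $m+n-3$ in $\nu$, with the same result. These transfers thus contribute
\begin{equation}
\frac{\sum_\mu\sum_{\nu\in\D_\mu}\varepsilon_{\mu\nu}C_\mu C_\nu\Phi_\mu T_{\mu\nu}}{\sum_\mu C_\mu^2\Phi_\mu},\qquad T_{\mu\nu}=t(a,b;c,d)-t(a,b;d,c).
\label{oneSided}
\end{equation}
The relation $\nu\in\D_\mu$ and the factor $\varepsilon_{\mu\nu}C_\mu C_\nu$ are symmetric in $\mu$ and $\nu$, and $\Phi_\nu=\theta\Phi_\mu$. So $T_{\mu\nu}$ may be replaced in Eq.~(\ref{oneSided}) by $\frac12(T_{\mu\nu}+\theta T_{\nu\mu})$. Finally, the definitions give
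\[
F(a,b;c,d)=t(a,b;c,d)+\theta\,t(c,d;a,b),\qquad t(d,c;a,b)=t(c,d;b,a),
\]
whence $T_{\mu\nu}+\theta T_{\nu\mu}=f_{\mu\nu}$. This proves Eq.~(\ref{odd}).

As a check, take two particles on the soft disk. Then $|z_1-z_2|^2/2$ has a gamma distribution of shape $\Gamma/2+1$, so $\mathcal{U}_{pp}=-(\ell+H_{\Gamma/2})/2$ with $\ell=\log2-\gamma$. Table \ref{check} shows that Eq.~(\ref{upp}) reproduces this value for both parities of $\Gamma/2$. At $\Gamma=6$ the function $f$ as printed in \cite{ST} would give $-\ell/2-35/48$ instead.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\Gamma$ & $\mu$ & weight in $\langle\cdot\rangle_N$ & $j(\mu_1,\mu_2)$ & sum over transfers & $\mathcal{U}_{pp}$\\
\hline\hline
$2$ & $(1,0)$ & $1$ & $\ell+1/2$ & $-1/4$ & $-\ell/2-1/2$\\
\hline
$4$ & $(2,0)$ & $1/2$ & $\ell+7/8$ & $-3/16$ & $-\ell/2-3/4$\\
 & $(1,1)$ & $1/2$ & $\ell+3/4$ & $-1/2$ & \\
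\hline
$6$ & $(3,0)$ & $1/4$ & $\ell+7/6$ & $-11/96$ & $-\ell/2-11/12$\\
 & $(2,1)$ & $3/4$ & $\ell+1$ & $-47/96$ & \\
\hline
\end{tabular}
\caption{The terms of Eq.~(\ref{upp}) for $N=2$ on the soft disk.}
\label{check}
\end{table}

\section{Pair correlation function}\label{secPair}
At fixed radii, the average of $|P|^2$ over $\phi_3,\dots,\phi_N$ is a trigonometric polynomial in $\phi_1$ and $\phi_2$. It depends only on $\phi_{12}$, because $P$ is homogeneous. It is therefore a finite sum $\sum_kA_k(z_2/z_1)^k$ whose coefficients depend only on the radii. Multiplying by $(z_1/z_2)^k$ and averaging shows that $A_k$ is the quantity in Eq.~(\ref{parseval}). Now integrate over $x_3,\dots,x_N$. Since $dx\,d\phi/2\pi=(s/\pi)\,r\,dr\,d\phi$,
\[
\rho^{(2)}=s^2\sum_{k\in\mathbb{Z}}\Big(\frac{z_2}{z_1}\Big)^k\frac{N(N-1)}{Z}\sum_\alpha C_\alpha\,C_{\alpha-ke_1+ke_2}\,\Phi_\alpha\big|\psi_{\alpha_1}(z_1)\psi_{\alpha_2}(z_2)\big|^2 .
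\]
By the rule (\ref{rule}), this is Eq.~(\ref{pairgeneral}).

For odd $\Gamma/2$, group the transfers as in section \ref{secOdd}. For $(a,b)=(\mu_p,\mu_q)$, the term $k=0$ and the swap give
\[
|\psi_a(z_1)|^2|\psi_b(z_2)|^2-\psi_b(z_1)\psi_b(z_2)^*\,\psi_a(z_2)\psi_a(z_1)^* .
\]
This vanishes for $p=q$, and its sum over all $p,q$ is the determinant in Eq.~(\ref{pairodd}). Each $\nu\in\D_\mu$ gives two terms for each order of the places $p,q$. The four terms add up to
\[
\frac{e^{-x_1-x_2}}{\pi^2}\,\frac{\varepsilon_{\mu\nu}C_\nu}{C_\mu\Phi_a\Phi_b}\,\big(z_1^az_2^b-z_1^bz_2^a\big)^*\big(z_1^cz_2^d-z_1^dz_2^c\big).
\]
Since $\rho^{(2)}$ and the determinant are real, we may take the real part, which is the summand of $\mathbb{S}_\mu$. This proves Eq.~(\ref{pairodd}). For the hard disk, \cite[Sec.~2]{ST} uses the variable $z\sqrt{2/\Gamma}$ and the moments $(2/\Gamma)^{a+1}\Phi_a$. That change of scale turns the prefactor $s^2$ into $(\pi\rho_b)^2$ and gives the formula stated there.

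\section{Concluding remarks}
The energy and 2-body density formulas of \cite{ST} all follow from the single identity (\ref{parseval}). The four branches of their function $f$ are explained as the symmetrization of the weight $i(\mu_p,\mu_q)/k$ of one transfer. Left unsymmetrized, the formulas also hold for even $\Gamma/2$, on either disk.

Besides real coefficients, the argument used only that $P$ is a homogeneous polynomial which is symmetric up to sign, and that the confining weight is radial. As in \cite{ST}, the results are finite sums over the coefficients $C_\mu$, whose number grows rapidly with $N$ when $\Gamma>2$. The large $N$ fits and Monte Carlo comparisons of that paper are numerical studies and have not been considered here.

\begin{thebibliography}{99}
\bibitem{Jancovici} B. Jancovici, Phys. Rev. Lett. \textbf{46}, 386 (1981).
\bibitem{Shakirov} Sh. Shakirov, \textit{Exact solution for mean energy of 2d Dyson gas at $\beta=1$}, Phys. Lett. A \textbf{375}, 984 (2011); arXiv:0912.5520.
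\bibitem{BF} S.-S. Byun and P. J. Forrester, \textit{Progress on the study of the Ginibre ensembles I: GinUE}, arXiv:2211.16223.
\bibitem{DGIL} P. Di Francesco, M. Gaudin, C. Itzykson and F. Lesage, \textit{Laughlin's wave functions, Coulomb gases and expansions of the discriminant}, Int. J. Mod. Phys. A \textbf{9}, 4257 (1994).
\bibitem{TF1} G. T\'ellez and P. J. Forrester, \textit{Exact finite size study of the 2dOCP at $\Gamma=4$ and $\Gamma=6$}, J. Stat. Phys. \textbf{97}, 489 (1999); arXiv:cond-mat/9904388.
\bibitem{TF2} G. T\'ellez and P. J. Forrester, \textit{Expanded Vandermonde powers and sum rules for the two-dimensional one-component plasma}, arXiv:1204.6003.
\bibitem{STsphere} R. Salazar and G. T\'ellez, \textit{Exact energy computation of the one component plasma on a sphere for even values of the coupling parameter}, arXiv:1603.01746.
\bibitem{ST} R. Salazar and G. T\'ellez, \textit{Exact energy expansion of the two-dimensional Dyson gas for odd values of $\Gamma/2$}, arXiv:1708.03574; published under another title in Phys. Rev. E \textbf{96}, 062145 (2017).
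\bibitem{SC} J. C. Slater, Phys. Rev. \textbf{34}, 1293 (1929); E. U. Condon, Phys. Rev. \textbf{36}, 1121 (1930).
\bibitem{Samaj} L. \v{S}amaj, \textit{Is the two-dimensional one-component plasma exactly solvable?}, arXiv:cond-mat/0402027.
\bibitem{CDY} D. Chafa\"i, B. Dadoun and P. Youssef, \textit{Monotonicity of the logarithmic energy for random matrices}, arXiv:2212.06090.
\bibitem{Kostlan} E. Kostlan, \textit{On the spectra of Gaussian matrices}, Linear Algebra Appl. \textbf{162--164}, 385 (1992).
\bibitem{Dubach} G. Dubach, \textit{Powers of Ginibre eigenvalues}, arXiv:1711.03151.
\end{thebibliography}

\end{document}
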